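\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\newcommand{\DD}{\mathbb{D}}
\newcommand{\domain}{\mathsf{D}}
\newcommand{\pvar}{\mathbf{p}}
\newcommand{\new}{\mathbf{new}\ }
\newcommand{\Skip}{\mathbf{skip}}
\newcommand{\interp}[1]{[\![ #1 ]\!]}
\newcommand{\LK}{\mathcal{L}^m_{K}}
\newcommand{\proglang}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cHo}{\mathcal{H}^{\circ}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\EXPTIME}{\textup{EXPTIME}}
\renewcommand{\qed}{\hfill$\blacksquare$}

\title{Deciding Refinement of Loop-Free Knowledge-Based Programs}
\author{Claude}
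\date{Autonomous unpublished manuscript}
\titlerunning{Deciding Refinement of Loop-Free Knowledge-Based Programs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study refinement between the loop-free knowledge-based programs of
Belardinelli, Boureanu, Malvone and Rajaona: from a given precondition, does $Q$
establish every epistemic postcondition that $P$ establishes? We assume a data
domain with two distinct constants and a decidable first-order theory, so that
each single postcondition can be checked. We show that, for two or more agents,
refinement is decidable exactly when every positive first-order induction over
the domain closes after finitely many steps, and is $\Pi^0_1$-complete otherwise.
We then classify visibility patterns, i.e., restrictions on the groups of agents
that may observe program variables and local or overwritten variables. Over
linear integer arithmetic and over the reals, refinement is decidable exactly
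for the patterns that we call rooted. For these it reduces to checking one
postcondition, whose knowledge depth is at most the number of agents. Over a
finite domain, refinement is \PSPACE-complete for the wider class of layered
patterns, and \EXPTIME-complete for all other patterns.
\end{abstract}

\section{Introduction \& Preliminaries}
\label{sec:intro}

A program that runs in front of several agents changes what they know, including
what they know about each other's knowledge. In this work, we ask when one such
program can safely replace another. We begin with the notions needed to state
the question.

\paragraph{\bf Knowledge-Based Programs.}
Building on~\cite{GRB17}, Belardinelli et al.~\cite{BBMR22} defined a loop-free
language $\proglang$ with assignments, local variables, public choice and tests
on knowledge. Each variable is labelled with the group of agents that observe it,
and agents have perfect recall. For a first-order precondition $\phi$, a program
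$P$ and an epistemic postcondition $\alpha$, they translate the statement
``from $\phi$, the program $P$ establishes $\alpha$'' into first-order logic. So
this statement is decidable whenever the theory of the data domain is.

\paragraph{\bf Refinement.}
A program $Q$ \emph{refines} $P$ from $\phi$ if it establishes all the
postconditions that $P$ establishes from $\phi$. This is the judgement needed to
replace a specification by a protocol, or to validate a program transformation.
Versions of it that preserve ignorance are the basis of the calculi
in~\cite{Morgan06,Rajaona16}, which, as noted in~\cite{BBMR22}, come with no
reduction to first-order logic.

For classical loop-free programs, refinement is an implication between two
first-order strongest postconditions, and is no harder than verification. In
$\proglang$, however, agents remember local variables, overwritten values and
the outcomes of choices. A postcondition cannot mention these. It can only probe
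them through nested knowledge, and the depth of nesting is not limited in
advance. To our knowledge, it has not been asked whether refinement in
$\proglang$ is decidable.

\paragraph{\bf Our Work: When Refinement Is Decidable.}
Throughout, the data domain has two distinct constants and a decidable
first-order theory. The answer then depends on two things.

\textit{Data.} A domain is \emph{bounded} if every positive first-order
induction over it closes after finitely many steps. Finite domains and
$(\mathbb{Q},0,1,<)$ are examples. A domain \emph{counts} if it has a definable
injective partial function with arbitrarily long repetition-free chains. Integer
and real arithmetic count, and no domain that counts is bounded.

\textit{Visibility.} A \emph{pattern} lists the groups $\cO$ that may label
program variables, and the groups $\cH$ that may label variables which are
declared or assigned to. A group is \emph{inert} if it is included in every group
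of $\cO$. A pattern is \emph{layered} if any two incomparable groups of $\cH$ are
both inert. It is \emph{rooted} if, in addition, the set of all agents and each
non-inert group of $\cH$ have a least-informed member.

Table~\ref{tab:results} gives the results. They cover every pattern over finite
domains and over domains that count, and every domain for the unrestricted
language. One combination, marked in the table, is left open.

\begin{table}[t]
\centering
\small
\begin{tabular}{l@{\quad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
 & \multicolumn{2}{c}{bounded domain} & \multicolumn{2}{c}{unbounded domain}\\
\cmidrule(lr){2-3}\cmidrule(lr){4-5}
pattern & finite & any & counts & does not count\\
\midrule
rooted & \PSPACE-c. & decidable & decidable & decidable\\
layered, not rooted & \PSPACE-c. & decidable & $\Pi^0_1$-c. & open\\
not layered & \EXPTIME-c. & decidable & $\Pi^0_1$-c. & $\Pi^0_1$-c.\\
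\bottomrule
\end{tabular}
\medskip
\caption{Refinement and equivalence from a given precondition (``c.'' means
complete). With two or more agents, the unrestricted language is in the last row.}
\label{tab:results}
\end{table}

The boundary has two unexpected features. Over the integers, with two agents, it
is already undecidable whether $\Skip$ refines a choice between two
quantifier-free tests. Yet this problem becomes decidable when we \emph{add} a
third agent who observes only public data.

\paragraph{\bf Contributions.}
Under the above assumption on the domain:
\begin{enumerate}
\item We characterise refinement by bisimilarity at all finite depths, although
the models may be infinitely branching (Section~\ref{sec:refinement}).
\item We decide refinement over bounded domains. For rooted patterns we reduce
it, over any domain, to one verification query of the kind solved
in~\cite{BBMR22}. For layered patterns over finite domains we give a
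polynomial-space algorithm (Section~\ref{sec:upper}).
\item We prove the lower bounds in Table~\ref{tab:results}. The main step encodes
an arbitrary positive induction in two programs, each consisting of declarations
and one quantifier-free test (Section~\ref{sec:lower}).
\item We apply the classification to the patterns of the two case studies
of~\cite{BBMR22} (Section~\ref{sec:cases}).
\end{enumerate}

\section{The Languages $\LK$ and $\proglang$}
\label{sec:languages}

The languages and their semantics are those of~\cite{BBMR22}.

\subsection{Syntax and Semantics of $\LK$}

\paragraph{\bf Agents, variables and data.}
Let $Ag$ be a set of $m\geq 1$ agents. Each variable $x_G$ carries the group
$G\subseteq Ag$ of its observers, and is \emph{public} if $G=Ag$. The \emph{data
domain} is a structure $\DD$ with universe $\domain$, over a finite signature
with equality. We always assume that two constants $0,1$ denote distinct elements
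and that the first-order theory of $\DD$ is decidable. ``Definable'' means
first-order definable without parameters. Finite tags are coded by tuples of
$0$s and $1$s.

\paragraph{\bf Epistemic models.}
A \emph{model} over a finite set $X$ of variables is a set $W$ of \emph{states}
$s:X\to\domain$. A first-order formula $\theta$ with free variables in $X$
defines the model $\interp{\theta}$. We write $s\approx_a s'$ if $s$ and $s'$
agree on all the variables that $a$ observes. Passing from $s$ to such an
$s'\in W$ is an \emph{$a$-move}. For $x\notin X$, let
$W\otimes x=\{s[x\mapsto d]\mid s\in W,\ d\in\domain\}$.

\begin{definition}\label{def:logic}
The formulas of $\LK$ are given by
\[
\alpha ::= \pi\mid\neg\alpha\mid\alpha\wedge\alpha\mid K_a\alpha\mid
[\alpha]\alpha\mid\forall x_G\cdot\alpha ,
\]
where $\pi$ is a quantifier-free formula, evaluated at the current state. The
connectives are classical, and
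\begin{alignat*}{2}
(W,s)&\models K_a\alpha &&\text{ iff } (W,s')\models\alpha
  \text{ for all } s'\in W \text{ with } s'\approx_a s,\\
(W,s)&\models[\beta]\alpha &&\text{ iff } (W,s)\models\beta
  \text{ implies } (W_{|\beta},s)\models\alpha,\\
(W,s)&\models\forall x_G\cdot\alpha &&\text{ iff }
  (W\otimes x_G,s[x_G\mapsto d])\models\alpha\text{ for all } d\in\domain.
\end{alignat*}
Here $W_{|\beta}=\{s\in W\mid(W,s)\models\beta\}$, and bound variables are
renamed to be fresh. We write $W\models\alpha$ if $\alpha$ holds at every state
of $W$.
\end{definition}

We abbreviate $\neg K_a\neg$ by $\hK_a$. First-order formulas belong to $\LK$ and
keep their usual meaning.

\subsection{Syntax and Semantics of $\proglang$}

Let $\pvar$ be a finite non-empty set of \emph{program variables}.

\begin{definition}\label{def:programs}
The programs of $\proglang$ are given by
\[
P ::= \beta?\mid x_G:=e\mid\new k_G\cdot P\mid P;P\mid P\sqcup P ,
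\]
where $\beta\in\LK$, $e$ is a term, and all free variables are in $\pvar$. They
act on models by
\begin{align*}
F(\beta?,W)&=W_{|\beta},\\
F(x_G:=e,W)&=\{s[k_G\mapsto s(x_G),\,x_G\mapsto s(e)]\mid s\in W\},\\
F(\new k_G\cdot P,W)&=F(P,W\otimes k_G),\\
F(P;Q,W)&=F(Q,F(P,W)),\\
F(P\sqcup Q,W)&=F(P,W)[c_{Ag}\mapsto0]\ \cup\ F(Q,W)[c_{Ag}\mapsto1],
\end{align*}
with $k_G$ and $c_{Ag}$ fresh. We write $\Skip$ for $\top?$.
\end{definition}

In the last clause, a variable created in only one branch gets the value $0$ in
the other. This gives all states the same variables. It changes no relation
$\approx_a$, since $c_{Ag}$ already separates the branches. Variables of a model
that are not in $\pvar$ are called \emph{auxiliary}.

\begin{lemma}\label{lem:definable}
From a first-order formula $\theta$, a formula $\alpha\in\LK$ and a program $P$,
all with free variables in $X$, one can compute first-order formulas
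$\tau(\theta,\alpha)$ and $\mathit{sp}(\theta,P)$ such that
\begin{enumerate}
\item for $s\in\interp{\theta}$, we have $(\interp{\theta},s)\models\alpha$ iff
$s$ satisfies $\tau(\theta,\alpha)$;
\item $F(P,\interp{\theta})=\interp{\mathit{sp}(\theta,P)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first item is the translation of~\cite[Sect.~4]{BBMR22}. It fixes
quantifier-free formulas, commutes with $\neg$, $\wedge$ and $\forall x_G$
(adding $x_G$ to $X$), and has
\begin{align*}
\tau(\theta,K_a\alpha)&=\forall\mathbf{n}_a\cdot(\theta\to\tau(\theta,\alpha)),\\
\tau(\theta,[\beta]\alpha)&=\tau(\theta,\beta)\to
  \tau(\theta\wedge\tau(\theta,\beta),\alpha),
\end{align*}
where $\mathbf{n}_a$ lists the variables of $X$ that $a$ does not observe. Each
clause transcribes the matching clause of Definition~\ref{def:logic}.

For the second item, a test gives $\theta\wedge\tau(\theta,\beta)$. An assignment
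gives $\theta'\wedge x_G=e'$, where the prime replaces $x_G$ by $k_G$. A
declaration enlarges $X$, and a sequence composes the two constructions. A choice
gives a disjunction, with equations for $c_{Ag}$ and for the padded variables.
\qed
\end{proof}

\section{Refinement in $\proglang$}
\label{sec:refinement}

A \emph{precondition} is a first-order formula and a \emph{postcondition} is a
formula of $\LK$, in both cases with free variables in $\pvar$. Given a
precondition $\phi$, we write $W_P$ for $F(P,\interp{\phi})$. The statement
$W_P\models\alpha$ is the one written $\interp{\phi}\models\square_P\alpha$, or
$\interp{\phi}\models\mathit{wp}(P,\alpha)$, in~\cite{BBMR22}.

\begin{definition}
We write $P\sqsubseteq_\phi Q$ if $W_P\models\alpha$ implies $W_Q\models\alpha$
for every postcondition $\alpha$. We write $P\equiv_\phi Q$ if refinement holds in
both directions. The \emph{refinement} and \emph{equivalence problems} take
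$(\pvar,\phi,P,Q)$ as input.
\end{definition}

\subsection{Refinement and Bisimilarity}

For states $s\in W$ and $t\in W'$, let $s\sim_0t$ mean that they agree on $\pvar$.
Let $s\sim_{n+1}t$ mean that $s\sim_0t$ and that, for each agent $a$, every
$a$-move from one of the two states can be answered by an $a$-move from the
other, with results related by $\sim_n$. These relations, called
\emph{$n$-bisimilarity}, form a decreasing sequence of equivalence relations.

For a group $H$, an \emph{$H$-bisimulation} is a relation $R\subseteq{\sim_0}$
such that moves of agents in $H$ from either side of a pair in $R$ can be
answered within $R$. For $H=Ag$ we just say \emph{bisimulation}. Bisimilar states
are $n$-bisimilar for all $n$.

The \emph{depth} of a formula is given by $d(\pi)=0$, $d(K_a\alpha)=d(\alpha)+1$
and $d([\beta]\alpha)=d(\beta)+d(\alpha)$. For the other constructs it is the
largest depth of an immediate subformula.

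\begin{lemma}\label{lem:invariance}
If $s\sim_nt$, then $s$ and $t$ satisfy the same postconditions of depth at
most~$n$.
\end{lemma}
\begin{proof}
We use induction on the formula, for all choices of $\pvar$ and all models at
once. Atoms, connectives and $K_a$ are immediate.

Case $[\beta]\alpha$. States related by $\sim_{d(\beta)}$ agree on $\beta$. By
induction on $j$, two states that satisfy $\beta$ and are related by
$\sim_{d(\beta)+j}$ are therefore $j$-bisimilar in the restricted models. Take
$j=d(\alpha)$ and use the hypothesis for $\alpha$.

Case $\forall x_G\cdot\alpha$. If $s\sim_jt$, then $s[x_G\mapsto d]$ and
$t[x_G\mapsto d]$ are $j$-bisimilar in the extended models with respect to
$\pvar\cup\{x_G\}$: answer each move as before, and copy the new value of $x_G$.
Now use the hypothesis for $\alpha$.\qed
\end{proof}

The usual characteristic formulas of modal logic (see~\cite{BRV01}) would need
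infinite conjunctions here. We replace these by quantifiers over public
variables.

\begin{lemma}\label{lem:characteristic}
From $\phi$, $P$ and $n$ one can compute a postcondition $\sigma^P_n$ of depth $n$
that holds at a state of any model iff that state is $n$-bisimilar to some state
of $W_P$.
\end{lemma}
\begin{proof}
Let $\theta=\mathit{sp}(\phi,P)$ define $W_P$ over the variables $X$. Let
$\bz,\bz'$ be tuples of fresh public variables indexed by $X$. Let
$\eta_a(\bz,\bz')$ say that $\theta(\bz')$ holds and that $z_x=z'_x$ for each
$x\in X$ observed by $a$. Put $\chi_0(\bz)=\bigwedge_{x\in\pvar}x=z_x$ and
\begin{align*}
\chi_{n+1}(\bz)=\chi_0(\bz)
&\wedge\textstyle\bigwedge_{a}\forall\bz'\cdot
  \big(\eta_a(\bz,\bz')\to\hK_a\chi_n(\bz')\big)\\
&\wedge\textstyle\bigwedge_{a}K_a\,\exists\bz'\cdot
  \big(\eta_a(\bz,\bz')\wedge\chi_n(\bz')\big).
\end{align*}
No move changes a public variable, and adding one does not restrict the moves on
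the other variables. Hence, by induction on $n$, when $\bz$ has the value
$t\in W_P$, the formula $\chi_n(\bz)$ holds at $s$ iff $s\sim_nt$. Take
$\sigma^P_n=\exists\bz\cdot(\theta(\bz)\wedge\chi_n(\bz))$.\qed
\end{proof}

\begin{proposition}\label{prop:char}
The following are equivalent:
\begin{enumerate}
\item $P\sqsubseteq_\phi Q$;
\item $W_Q\models\sigma^P_n$ for every $n$;
\item for every $n$, each state of $W_Q$ is $n$-bisimilar to some state of $W_P$.
\end{enumerate}
In particular, the refinement and equivalence problems are in $\Pi^0_1$.
\end{proposition}
\begin{proof}
Since $W_P\models\sigma^P_n$, item 1 implies item 2. Item 2 implies item 3 by
Lemma~\ref{lem:characteristic}, and item 3 implies item 1 by
Lemma~\ref{lem:invariance}. For each $n$, Lemma~\ref{lem:definable} turns
$W_Q\models\sigma^P_n$ into a first-order sentence, whose truth is decidable.\qed
\end{proof}

\subsection{Visibility Patterns and Data Domains}

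\begin{definition}
A \emph{pattern} is a pair $(\cO,\cH)$ of sets of groups, with
$\cO\neq\varnothing$. An input $(\pvar,\phi,P,Q)$ \emph{has} this pattern if the
group of each variable in $\pvar$ is in $\cO$, and the group of each variable that
$P$ or $Q$ declares or assigns to is in~$\cH$.
\end{definition}

Thus every auxiliary variable of $W_P$ and $W_Q$ has its group in $\cH\cup\{Ag\}$.
A pattern does not limit the number of variables, nor the quantifiers in tests and
postconditions.

\begin{definition}
A group is \emph{inert} if it is included in $\bigcap\cO$. Let $\cHo$ consist of
$Ag$ and the non-inert groups of $\cH$. The \emph{view} of an agent is the set of
groups in $\cO\cup\cHo$ that contain her. A \emph{root} of a group $H$ is a member
of $H$ whose view is included in the view of every member of $H$. The pattern is
\begin{itemize}
\item \emph{layered} if any two $\subseteq$-incomparable groups of $\cH$ are both
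inert;
\item \emph{rooted} if it is layered and every group of $\cHo$ has a root.
\end{itemize}
\end{definition}

An \emph{induction} is a first-order formula $\Phi(\bx,S)$ with free variables
among $\bx$, and with a new relation symbol $S$ of arity $|\bx|$ that occurs only
positively. Its \emph{stages} are the increasing sets $I^0=\varnothing$ and
$I^{n+1}=\{\mathbf{d}\mid\DD\models\Phi(\mathbf{d},I^n)\}$. We put
$I^\omega=\bigcup_{n\in\mathbb{N}}I^n$.

\begin{definition}
The domain $\DD$ is \emph{bounded} if every induction has $I^{n+1}=I^n$ for some
$n\in\mathbb{N}$. It \emph{counts} if there is a definable injective partial
function $f$ on some power of $\domain$ such that, for every $n$, there is a $z$
for which $z,f(z),\dots,f^n(z)$ are defined and pairwise distinct.
\end{definition}

Unboundedness is McColm's proficiency~\cite{McColm90,BK17}, applied to a single
structure. Finite and $\omega$-categorical domains are bounded, because they have
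finitely many definable relations of each arity. Linear integer arithmetic and the
real field count, with $f(x)=x+1$. A domain that counts is unbounded: for the
induction $\bx=\by\vee\exists\bx'\cdot(f(\bx)=\bx'\wedge S(\bx',\by))$ and $z$ as
above, the pair $(z,f^n(z))$ first appears in $I^{n+1}$.

\section{Deciding Refinement}
\label{sec:upper}

Fix an input and let $M=F(P\sqcup Q,\interp{\phi})$. This model is the disjoint
union of $W_P$ and $W_Q$, with no move between the two parts. So the relations
$\sim_n$ of Proposition~\ref{prop:char} can be computed inside $M$.

\paragraph{\bf Bounded domains.}
Here the sequence $\sim_n$ stabilises, and we can detect when it does.

\begin{proposition}\label{prop:bounded}
Over a bounded domain, refinement is decidable.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:definable}, $M$ is definable. Consider the induction on pairs
$(s,t)$ of states of $M$ which says: $s$ and $t$ differ on $\pvar$, or there is a
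move from one of them all of whose answers give a pair in $S$. Its stage $I^{n+1}$
is the complement of $\sim_n$ in $M\times M$. Hence ${\sim_n}={\sim_{n+1}}$ on $M$
for some $n$. We can find such an $n$, since each of these equations is a
first-order sentence. Then ${\sim_j}={\sim_n}$ for all $j\geq n$, so
$P\sqsubseteq_\phi Q$ iff $W_Q\models\sigma^P_n$.\qed
\end{proof}

\paragraph{\bf Layered patterns.}
For a layered pattern, $\cHo$ is a chain
$H_1\subsetneq\dots\subsetneq H_k=Ag$ of non-empty groups, so $k\leq m$. Put
$H_0=\varnothing$. Let $s^\circ$ be the state $s$ with all auxiliary variables
erased whose group is not in $\cHo$, and let $M^\circ=\{s^\circ\mid s\in M\}$.

\begin{lemma}\label{lem:erase}
For a layered pattern, $\{(s,s^\circ)\mid s\in M\}$ is a bisimulation.
\end{lemma}
\begin{proof}
Clearly $s\approx_at$ implies $s^\circ\approx_at^\circ$. Conversely, suppose
$s^\circ\approx_at^\circ$. If $a$ observes no erased variable, then
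$s\approx_at$. Otherwise $a$ belongs to an inert group $G\in\cH$. A non-inert
group of $\cH$ is comparable with $G$ and is not included in it, so it includes
$G$. Thus $a$ observes every variable of $M^\circ$. Hence $t^\circ=s^\circ$, and
the move is answered by staying at $s$.\qed
\end{proof}

Let $\simeq_j$ be the largest $H_j$-bisimulation on $M^\circ$; it is an
equivalence relation. So $\simeq_0$ is agreement on $\pvar$, and $\simeq_k$ is
bisimilarity. Let $Y_j$ be the set of auxiliary variables of $M^\circ$ whose group
is one of $H_j,\dots,H_k$. Every agent in $H_j$ observes all of $Y_j$, and an agent
in $H_j\setminus H_{j-1}$ observes no other auxiliary variable.

\begin{proposition}\label{prop:rooted}
For a rooted pattern, $P\sqsubseteq_\phi Q$ iff $W_Q\models\sigma^P_k$, where
$k=|\cHo|$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:char} and Lemma~\ref{lem:erase}, it suffices to show
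that ${\sim_j}\subseteq{\simeq_j}$ on $M^\circ$ for all $j\leq k$. This is clear
for $j=0$. For $j\geq1$, let $c$ be a root of $H_j$. Put $s\mathrel{R}t$ if
\begin{enumerate}
\item[(i)] $s\simeq_{j-1}t$, and
\item[(ii)] the $\approx_c$-classes of $s$ and $t$ meet the same
$\simeq_{j-1}$-classes.
\end{enumerate}
By the induction hypothesis, ${\sim_j}\subseteq R$. We show that the symmetric
relation $R$ is an $H_j$-bisimulation.

Let $s\mathrel{R}t$, $a\in H_j$ and $s'\approx_as$. Since $c$ is a root,
${\approx_a}\subseteq{\approx_c}$, so $a$-moves preserve (ii). It remains to find
$t'\approx_at$ with $s'\simeq_{j-1}t'$. If $a\in H_{j-1}$, then (i) provides it.
Otherwise, (ii) gives $t'\approx_ct$ with $s'\simeq_{j-1}t'$. The states $t'$ and
$t$ agree on $Y_j$, because $c\in H_j$. For a program variable $x$ observed by $a$
we have $t'(x)=s'(x)=s(x)=t(x)$. Hence $t'\approx_at$.\qed
\end{proof}

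So, among the programs of a rooted pattern, $\sigma^P_k$ is a strongest epistemic
postcondition of $P$. Without roots, we can still pass from $\simeq_{j-1}$ to
$\simeq_j$ by a reachability test.

Let $\Delta_j$ be the graph whose vertices are the pairs $(s,t)$ of states of
$M^\circ$ with $s\simeq_{j-1}t$. Two vertices $(s,t)$ and $(s',t')$ are adjacent
if $s\approx_as'$ and $t\approx_at'$ for some $a\in H_j$. A vertex is \emph{bad}
if some move of an agent in $H_j$, from one of its two states, has no answer
within $\simeq_{j-1}$.

\begin{lemma}\label{lem:reach}
For a layered pattern and $1\leq j\leq k$, we have $s\simeq_jt$ iff $(s,t)$ is a
vertex of $\Delta_j$ whose connected component has no bad vertex.
\end{lemma}
\begin{proof}
A component without bad vertices is an $H_j$-bisimulation, which gives one
direction.

For the other, let $t'\mathrel{R}t''$ mean that $t'\simeq_{j-1}t''$ and that
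$t',t''$ agree on $Y_j$. Then $R$ is an $H_j$-bisimulation. Indeed, moves of
agents in $H_{j-1}$ preserve $Y_j$ and are answered within $\simeq_{j-1}$. For
$a\in H_j\setminus H_{j-1}$ we have $t'\approx_at''$, so an $a$-move is answered
by moving to the very same state. Hence $R\subseteq{\simeq_j}$.

Now let $s\simeq_jt$. Then $(s,t)$ is a vertex and is not bad. So it suffices to
show that $s'\simeq_jt'$ for every vertex $(s',t')$ adjacent to $(s,t)$, say
through $a\in H_j$. Choose $t''\approx_at$ with $s'\simeq_jt''$. Then
$t'\approx_at''$, so these two states agree on $Y_j$. Also
$t'\simeq_{j-1}s'\simeq_{j-1}t''$. Thus $t'\mathrel{R}t''$, and
$s'\simeq_jt''\simeq_jt'$.\qed
\end{proof}

\begin{proposition}\label{prop:finite}
Over a finite domain, refinement is in \EXPTIME. For a layered pattern it is in
\PSPACE.
\end{proposition}
\begin{proof}
States have polynomial size. Describe a model by $\phi$ and the list of commands
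applied to it; an announcement or a quantifier appends a test or a declaration to
the list. Definitions~\ref{def:logic} and~\ref{def:programs} give mutually
recursive procedures for $s\in W$ and $(W,s)\models\alpha$. Each nested call
consumes a construct of the description or of the formula, and needs polynomial
space to enumerate states. So membership in $M$ and in $M^\circ$ is decidable in
polynomial space.

Since $M$ is finite, Proposition~\ref{prop:char} says that $P\sqsubseteq_\phi Q$
iff every state of $W_Q$ is bisimilar to a state of $W_P$. We can list $M$ and
compute bisimilarity on it in exponential time. For a layered pattern, we use
Lemma~\ref{lem:erase} and decide $\simeq_k$ instead. By Lemma~\ref{lem:reach} and
Savitch's algorithm, $\simeq_j$ is decidable in polynomial space with calls to
$\simeq_{j-1}$. These calls are nested $k\leq m$ deep.\qed
\end{proof}

\section{Translating Reachability and Inductions to Refinement}
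\label{sec:lower}

In this section the precondition is $\top$. The programs that we build use no
assignments and no tests on knowledge. By \emph{machine} we mean a deterministic
two-counter machine, started with both counters at zero, whose halting control
state is not the initial one and has no instruction. Non-halting of machines is
$\Pi^0_1$-complete~\cite{Minsky67}.

\subsection{Layered Patterns That Are Not Rooted}

Two sets $A$ and $B$ of vertices of a graph are disconnected iff each component
avoids $A$ or avoids $B$. A choice between two tests can express this.

\begin{proposition}\label{prop:reachhard}
If $\DD$ counts and the pattern is layered but not rooted, then refinement and
equivalence are $\Pi^0_1$-hard.
\end{proposition}
\begin{proof}
\textit{The graph.} Let $f$ witness that $\DD$ counts. Given a machine, we define
a directed graph on tuples $(z,q,x,y)$, where $q$ is a control state and $x,y$ are
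the counters. An arc keeps $z$ and executes the instruction at $q$. The zero test
on $x$ is $x=z$. An increment replaces $x$ by $f(x)$, provided that $f(x)$ is
defined and differs from $z$. A decrement replaces $x\neq z$ by $f^{-1}(x)$, if
this exists. The counter $y$ is treated likewise. Let $A$ be the set of vertices
$(z,q_{\mathit{init}},z,z)$, and $B$ the set of vertices with the halting control
state. The arcs and the disjoint sets $A,B$ are definable.

The run from a vertex of $A$ follows the computation of the machine, with $n$
represented by $f^n(z)$, for as long as no increment is blocked. Any finite
computation is followed to its end for a suitable $z$. So the machine halts iff
there is a directed path from $A$ to $B$. As in~\cite{Post47}, directions can be
ignored. Each vertex has at most one successor and those of $B$ have none, so the
set of vertices with a directed path to $B$ is closed under both predecessors and
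successors. Hence the machine halts iff some undirected component meets both $A$
and $B$.

\textit{The programs.} Let $H\in\cHo$ have no root. Then two agents $a,b\in H$
have different views that are both minimal among the views of members of $H$.
Choose groups $G_a,G_b\in\cO\cup\cHo$ with $a\in G_a\setminus G_b$ and
$b\in G_b\setminus G_a$. They cannot both lie in the chain $\cHo$, so by symmetry
we may assume $G_a\in\cO$.

A \emph{flag} is a pair $(u,v)$ where $v$ is an arc and $u$ is one of its ends.
For each $G\in\cO\cup\cHo$ that does not contain both $a$ and $b$, take a tuple
$\bw_G$ of variables with group $G$. They are program variables if $G\in\cO$, and
are declared by $\mathbf{new}$ otherwise. Write $\bu=\bw_{G_a}$ and
$\bv=\bw_{G_b}$. Let $\theta$ say that $(\bu,\bv)$ is a flag, and that each
$\bw_G$ equals $\bu$ if $a\in G$, equals $\bv$ if $b\in G$, and equals $(\bu,\bv)$
otherwise. If $H=Ag$, let $P$ and $Q$ consist of the declarations followed,
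respectively, by
\[
\theta?;\big((\bu\notin A)?\sqcup(\bu\notin B)?\big)
\quad\text{and}\quad
\theta?;\big((\bu\notin A)?\sqcup(\bu\notin B)?\sqcup\Skip\big).
\]
If $H\neq Ag$, then $H\in\cH$. In that case we declare two variables with group
$H$ that code the number of the branch, and replace the choice by the matching
disjunctive test. In both cases we can identify
\begin{align*}
W_P&=\{(1,u,v)\mid u\notin A\}\cup\{(2,u,v)\mid u\notin B\},\\
W_Q&=W_P\cup\{(3,u,v)\},
\end{align*}
where $(u,v)$ ranges over flags. The agents observe the following.
\begin{itemize}
\item Agent $a$ observes exactly the branch and $u$. Agent $b$ observes exactly
the branch and $v$.
\item Every member of $H$ observes the branch and at least one of $u,v$.
Otherwise her view would be included in the views of both $a$ and $b$, against
minimality. So her moves stay in one branch and one component.
\item An agent outside $H$ observes no auxiliary variable. Indeed, a group of
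$\cHo$ that omits $a$ or $b$ is included in $H$, since $\cHo$ is a chain.
\end{itemize}

\textit{Correctness.} Suppose that no component meets both $A$ and $B$. Let
$h:W_Q\to W_P$ be the identity on $W_P$. Let it send $(3,u,v)$ to $(1,u,v)$ if the
component of $u$ avoids $A$, and to $(2,u,v)$ otherwise. Then $h$ is onto and
preserves $\pvar$. It also maps the $\approx_e$-class of each $s$ onto that of
$h(s)$. For $e\in H$, this is because $h$ copies whole components. For
$e\notin H$, it is because $\approx_e$ depends only on $\pvar$ and $h$ is onto. So
the graph of $h$ is a bisimulation, and $P\equiv_\top Q$.

Suppose instead that an undirected path of length $\ell$ joins $A$ to $B$. Since
$\bu$ consists of program variables,
\[
\neg\big(\bu\in A\wedge(\hK_a\hK_b)^{\ell}\,(\bu\in B)\big)
\]
is a postcondition. It holds throughout branches 1 and 2, and it fails in branch 3
at the start of the path. So $P\not\sqsubseteq_\top Q$.\qed
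\end{proof}

\subsection{Patterns That Are Not Layered}

We now encode arbitrary inductions. We first put them in the form of rule systems
in the sense of Aczel~\cite{Aczel77}.

\paragraph{\bf Rule systems.}
A \emph{rule} $r$ over a set of \emph{atoms} has a head $h(r)$ and a possibly
infinite body $B(r)$, with $h(r)\notin B(r)$. Let $A(r)=B(r)\cup\{h(r)\}$. A set
of rules has the increasing stages $J^0=\varnothing$ and
$J^{n+1}=\{h(r)\mid B(r)\subseteq J^n\}$, with union $J^\omega$.

Let $\Phi(\bx,S)$ be an induction. We may assume that it is in negation normal
form and is not atomic. As atoms we take the pairs $(\psi,\nu)$, where $\psi$ is
an occurrence of a subformula and $\nu$ is a valuation of all the variables of
$\Phi$. The rules with head $(\psi,\nu)$ have the following bodies:
\begin{center}
\begin{tabular}{l@{\qquad}l}
a literal without $S$ & $\varnothing$, provided that $\nu$ satisfies $\psi$\\
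$S(\mathbf{t})$ & $\{(\Phi,\nu[\bx\mapsto\nu(\mathbf{t})])\}$\\
$\psi_1\wedge\psi_2$ & $\{(\psi_1,\nu),(\psi_2,\nu)\}$\\
$\psi_1\vee\psi_2$ & $\{(\psi_i,\nu)\}$, one rule for each $i\in\{1,2\}$\\
$\forall y\cdot\psi_1$ & $\{(\psi_1,\nu[y\mapsto d])\mid d\in\domain\}$\\
$\exists y\cdot\psi_1$ & $\{(\psi_1,\nu[y\mapsto d])\}$, one rule for each
  $d\in\domain$.
\end{tabular}
\end{center}
Finally, for each of these rules $r$, we add a new atom $\hat r$ to its body, and
we add a rule with head $\hat r$ and empty body. The \emph{goal} is the atom
$\gamma=(\Phi,\bzero)$.

\begin{lemma}\label{lem:rules}
The sets $A(r)$ are pairwise distinct and differ from $\{\gamma\}$. Moreover,
$\gamma\in J^\omega$ iff $\bzero\in I^\omega$.
\end{lemma}
\begin{proof}
The atoms $\hat r$ ensure the first claim. They delay the stages by at most one
step, so we ignore them for the second. By induction on $n$, if
$(\psi,\nu)\in J^n$ then $\nu$ satisfies $\psi$ with $S=I^n$. Conversely, let
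$\mathit{ht}$ be the height of a formula, with literals of height~$1$. If $\nu$
satisfies $\psi$ with $S=I^n$, then
$(\psi,\nu)\in J^{\,n\cdot\mathit{ht}(\Phi)+\mathit{ht}(\psi)}$, by induction on
$n$ and then on $\psi$.\qed
\end{proof}

\paragraph{\bf Two bipartite graphs.}
Each atom will have two twin vertices, which can be told apart exactly when the
atom is in $J^\omega$. Since moves are reversible, we must make sure that telling
apart the twins of a head does not help to tell apart the twins of its body.

The graphs $\Gamma_0$ and $\Gamma_1$ have the following vertices.
\begin{itemize}
\item The \emph{left} vertices are the twins $(g,0)$ and $(g,1)$, for each atom
$g$. Both have the \emph{label} $\lambda(g,i)=g$.
\item For each rule $r$ and each $y\in A(r)\times\{0,1\}$ other than $(h(r),1)$,
there is a \emph{right} vertex $(r,y)$. Its neighbours are all the vertices of
$A(r)\times\{0,1\}$ except $y$.
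\item There are also right vertices called \emph{queries}. The graph $\Gamma_0$
has one query $q$, adjacent to $(\gamma,0)$ and $(\gamma,1)$. The graph $\Gamma_1$
has two queries $q_0,q_1$, with $q_i$ adjacent to $(\gamma,i)$ only.
\end{itemize}
The two graphs differ only in their queries. The labels of the neighbours of
$(r,y)$ form the set $A(r)$. For a query they form the set $\{\gamma\}$.

\begin{proposition}\label{prop:encode}
Fix a pattern that is not layered. From an induction $\Phi$ one can compute, in
polynomial time, an input $(\pvar,\top,P_0,P_1)$ with this pattern such that:
\begin{enumerate}
\item if $\bzero\notin I^\omega$, then $P_0\equiv_\top P_1$;
\item if $\bzero\in I^\omega$, then $P_0\not\sqsubseteq_\top P_1$.
\end{enumerate}
Each $P_i$ consists of declarations followed by one quantifier-free test.
\end{proposition}
\begin{proof}
There are incomparable groups $G,H\in\cH$ with $G$ not inert. Choose $O\in\cO$
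with $G\not\subseteq O$, and agents $a\in G\setminus H$, $b\in H\setminus G$ and
$c\in G\setminus O$. We allow $c=a$.

Code atoms, rules and vertices by tuples over $\domain$, using tags and padding.
An old rule is coded by a tag, the valuation $\nu$ and, for an existential
quantifier, the witness $d$; the atom $\hat r$ and its rule are tagged copies of
$r$. Let $\ast$ be a tuple of constants that codes no atom. Put
\[
V_i=\{(u,v,x)\mid u\text{ is a left vertex adjacent to }v\text{ in }\Gamma_i,\
x\in\{\ast,\lambda(u)\}\}.
\]
Being a rule, being its head and belonging to its body are quantifier-free
conditions of polynomial size. For a universal quantifier, membership in the body
says that two valuations agree except at $y$. So $V_i$ is defined by a
quantifier-free formula $\pi_i(\bu,\bv,\bx)$ of polynomial size. Let $\pvar$
consist of the tuple $\bx$, with group $O$, and let
\[
P_i=\new\bu_G\cdot\new\bv_H\cdot\pi_i?\,.
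\]
Then $W_{P_i}=V_i$. By Lemma~\ref{lem:rules}, the two cases of the statement are
$\gamma\notin J^\omega$ and $\gamma\in J^\omega$.

\medskip\noindent
\textit{Case $\gamma\notin J^\omega$.} Let $E_n$ be the equivalence relation on
vertices that identifies
\begin{itemize}
\item the twins $(g,0)$ and $(g,1)$, when $g\notin J^n$;
\item the vertices $(r,y)$ and $(r,y')$, when
$\lambda(y),\lambda(y')\notin J^n$;
\item all three queries.
\end{itemize}
Then $E_{n+1}\subseteq E_n$. We claim the following, for all $i,j\in\{0,1\}$.
\begin{quote}
$(\dagger)$ If $z$ is a vertex of $\Gamma_i$, $z'$ is a vertex of $\Gamma_j$ and
$z\mathrel{E_{n+1}}z'$, then each neighbour of $z$ in $\Gamma_i$ is $E_n$-related
to a neighbour of $z'$ in $\Gamma_j$.
\end{quote}
For two queries, this holds because the twins of $\gamma$ are $E_n$-related. For
$z=(r,y)$ and $z'=(r,y')$ with $y\neq y'$, the only neighbour of $z$ that $z'$
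lacks is $y'$. Its twin is a neighbour of $z'$, and $\lambda(y')\notin J^n$. For
$y=y'$ there is nothing to prove.

Now let $z,z'$ be left vertices with label $g$. If the neighbour is a query, then
$g=\gamma$, and $z'$ too is adjacent to a query. A neighbour $(r,y)$ of $z$ is
also adjacent to $z'$, unless $y=z'$. In that case $z\neq z'$, so
$g\notin J^{n+1}$. If $g\in B(r)$, we answer with $(r,z)$. If $g=h(r)$, then there
is some $w\in B(r)\setminus J^n$, and we answer with $(r,(w,0))$. Each answer is
adjacent to $z'$ and $E_n$-related to $(r,y)$. This proves $(\dagger)$.

Relate $(u,v,x)\in V_i$ to $(u',v',x')\in V_j$ by $Z_n$ if $u\mathrel{E_n}u'$,
$v\mathrel{E_n}v'$ and $x=x'$. Every state of $V_i$ has a \emph{partner} in $V_j$
that is $Z_n$-related to it for all $n$. This is the same triple, except that a
query is replaced by the query adjacent to $u$ in $\Gamma_j$.

We show $Z_n\subseteq{\sim_n}$ by induction on $n$; the case $n=0$ is clear. Take
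two $Z_{n+1}$-related states as above, and a move of an arbitrary agent $e$ from
the first to $(u_1,v_1,x_1)$. Choose an edge $(u_1',v_1')$ of $\Gamma_j$ with
$u_1\mathrel{E_n}u_1'$ and $v_1\mathrel{E_n}v_1'$, as follows.
\begin{itemize}
\item If $e\in G\cap H$, keep $(u',v')$.
\item If $e\in G\setminus H$, keep $u'$ and get $v_1'$ from $(\dagger)$.
\item If $e\in H\setminus G$, keep $v'$ and get $u_1'$ from $(\dagger)$.
\item If $e\notin G\cup H$, take the edge of the partner of $(u_1,v_1,x_1)$.
\end{itemize}
Since $\lambda(u_1')=\lambda(u_1)$, the triple $(u_1',v_1',x_1)$ is in $V_j$. If
$e\in O$, then $x_1=x=x'$. So this triple is reached by an $e$-move, and it answers
within $Z_n$. Moves from the second state are symmetric. By
Proposition~\ref{prop:char}, $P_0\equiv_\top P_1$.

\medskip\noindent
\textit{Case $\gamma\in J^\omega$.} From now on, each vertex is taken together
with one of the two graphs. Write $u\cong_nu'$ and $v\cong_nv'$ whenever there are
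$n$-bisimilar states $(u,v,\ast)$ and $(u',v',\ast)$ in the corresponding models.
These relations are symmetric and decrease with $n$. They have two further
properties.
\begin{enumerate}
\item[(a)] If $z\cong_{n+1}z'$, then each neighbour of $z$ is $\cong_n$-related to
a neighbour of $z'$. For left vertices, consider the $a$-move that changes only
$v$. Its answer keeps $u'$ and has $x=\ast$. For right vertices, use $b$ instead.
\item[(b)] If $u\cong_1u'$ are left vertices, then $\lambda(u)=\lambda(u')$.
Consider the $c$-move from $(u,v,\ast)$ to $(u,v,\lambda(u))$. Its answer keeps
$u'$ and has $x=\lambda(u)\neq\ast$.
\end{enumerate}
In particular, if two right vertices are related by $\cong_2$, then their
neighbours have the same set of labels.

We show by induction on $n$ that, for $g\in J^n$, the relation
$(g,1)\cong_{2n+1}(g,0)$ fails, whichever graphs the twins are taken in. This is
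vacuous for $n=0$. Let $g=h(r)$ with $B(r)\subseteq J^n$, and suppose
$(g,1)\cong_{2n+3}(g,0)$. The vertex $\rho=(r,(g,0))$ is adjacent to $(g,1)$. By
(a), $\rho\cong_{2n+2}\rho'$ for some neighbour $\rho'$ of $(g,0)$. The neighbours
of $\rho'$ have the set of labels $A(r)$, so $\rho'=(r,y)$ for some $y$, by
Lemma~\ref{lem:rules}. Here $y\neq(g,0)$, because $\rho'$ is adjacent to $(g,0)$,
and $y\neq(g,1)$ by construction. So $\lambda(y)\in B(r)\subseteq J^n$, and $y$ is
adjacent to $\rho$. By (a) and (b), $y$ is $\cong_{2n+1}$-related to a neighbour
of $\rho'$ with the same label. That neighbour can only be the twin of $y$, which
contradicts the induction hypothesis.

Finally, let $\gamma\in J^n$. Suppose that the state $((\gamma,0),q_0,\ast)$ of
$V_1$ is $(2n+2)$-bisimilar to a state $(u,v,\ast)$ of $V_0$. Then the neighbours
of $v$ have the set of labels $\{\gamma\}$, so $v=q$. By (a), the neighbour
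$(\gamma,1)$ of $q$ is $\cong_{2n+1}$-related to the only neighbour $(\gamma,0)$
of $q_0$. We have just excluded this. By Proposition~\ref{prop:char},
$P_0\not\sqsubseteq_\top P_1$.\qed
\end{proof}

\paragraph{\bf Unbounded domains.}
Unboundedness does not supply a successor function on data. Following
McColm~\cite{McColm90}, we use the stages of an induction as numbers, and we
compare them by the method of Moschovakis~\cite{Moschovakis74}. We give the
argument in full, because we need it for the finite stages only.

\begin{lemma}\label{lem:stages}
Let $\DD$ be unbounded. From a machine one can compute an induction such that
$\bzero\in I^\omega$ iff the machine halts.
\end{lemma}
\begin{proof}
Fix an induction $\Psi$ whose stages $I_\Psi^n$ increase strictly. Let the
\emph{rank} $\|\bx\|$ be the least $n$ with $\bx\in I_\Psi^n$, or $\infty$ if there
is none. Every positive integer is a rank. For a new relation symbol $T$, put
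\begin{align*}
\mathit{Lt}(\bx,\by)&=T(\bx,\bx)\wedge
  \neg\Psi(\by,\{\by'\mid\neg T(\bx,\by')\}),\\
\mathit{Le}(\bx,\by)&=\Psi(\bx,\{\bx'\mid\mathit{Lt}(\bx',\by)\}),\\
\mathit{Succ}(\bx,\by)&=\mathit{Lt}(\bx,\by)\wedge
  \Psi(\by,\{\by'\mid T(\by',\bx)\}),
\end{align*}
where set notation means substitution for $S$. The symbol $T$ is positive in all
three formulas. Interpret it as
\[
T^n=\{(\bx,\by)\mid\|\bx\|\leq\min(n,\|\by\|)\}.
\]
Then $T(\bx,\bx)$ says $\|\bx\|\leq n$. For such an $\bx$, the two sets of tuples
$\by'$ above are $I_\Psi^{\|\bx\|-1}$ and $I_\Psi^{\|\bx\|}$, respectively.
Therefore
\begin{alignat*}{2}
&\mathit{Lt}(\bx,\by)&&\text{ iff }\|\bx\|\leq n\text{ and }\|\bx\|<\|\by\|,\\
&\mathit{Succ}(\bx,\by)&&\text{ iff }\|\bx\|\leq n\text{ and }\|\by\|=\|\bx\|+1.
\end{alignat*}
So $\{\bx'\mid\mathit{Lt}(\bx',\by)\}=I_\Psi^{\min(n,\|\by\|-1)}$, and
$\mathit{Le}$ defines $T^{n+1}$. As $T^0=\varnothing$, the sets $T^n$ are the
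stages of the induction $\mathit{Le}$.

Represent a counter value $n$ by any tuple of rank $n+1$. The zero test is then
the first-order formula $\Psi(\bx,\varnothing)$. We define simultaneously the
relation $T$, by $\mathit{Le}$; a relation $C_q(\bx,\by)$ for each control state
$q$; and a nullary relation $\mathit{Halt}$. The formula for $C_q(\bx,\by)$ says
that $(q,\bx,\by)$ represents the initial configuration, or results by one
instruction from a tuple in some $C_{q'}$. Increments and decrements use
$\mathit{Succ}$, in the two directions. The formula for $\mathit{Halt}$ says that
the relation of the halting state is non-empty. All the new symbols occur
positively.

At each finite stage, $\mathit{Succ}$ relates only tuples of consecutive finite
ranks, and every such pair is related from some finite stage on. So the tuples
that enter the relations $C_q$ at finite stages represent exactly the reachable
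configurations. Hence $\mathit{Halt}$ holds at a finite stage iff the machine
halts. Using tags and padding, we merge the relations into a single one, with
$\mathit{Halt}$ coded by $\bzero$.\qed
\end{proof}

We can now put the bounds together.

\begin{theorem}[Main result]\label{thm:main}
Fix a data domain $\DD$ with two distinct constants and a decidable first-order
theory, a set of $m$ agents, and a pattern. The following hold both for the
refinement problem and for the equivalence problem on inputs with this pattern.
\begin{enumerate}
\item If the pattern is rooted, the problem is decidable. Each refinement reduces
to one postcondition of depth at most $m$.
\item If $\DD$ is bounded, the problem is decidable.
\item If the pattern is not rooted and $\DD$ counts, the problem is
$\Pi^0_1$-complete.
\item If the pattern is not layered and $\DD$ is unbounded, the problem is
$\Pi^0_1$-complete.
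\item If $\DD$ is finite, the problem is \PSPACE-complete when the pattern is
layered, and \EXPTIME-complete otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
The upper bounds are Propositions~\ref{prop:char}--\ref{prop:finite}. Hardness in
item 4 follows from Lemma~\ref{lem:stages} and Proposition~\ref{prop:encode}.
Item 3 follows from Proposition~\ref{prop:reachhard} for layered patterns. For the
others it follows from item 4, since a domain that counts is unbounded.

For item 5, let $\phi$ be a quantified Boolean sentence, written using $0$ and $1$.
Then each of $\bot?\sqsubseteq_\phi\Skip$ and $\bot?\equiv_\phi\Skip$ holds iff
$\phi$ is false. This gives \PSPACE-hardness for every pattern.

Finally, \EXPTIME{} equals alternating polynomial space~\cite{CKS81}. Code the
configurations of such a Turing machine on a given word by $0/1$-tuples of
polynomial length, with $\bzero$ coding the initial one. Take the induction
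saying: $\bx$ is accepting, or is existential with some successor in $S$, or is
universal with all successors in $S$. It has polynomial size, and
$\bzero\in I^\omega$ iff the word is accepted. Proposition~\ref{prop:encode} and
closure of \EXPTIME{} under complement give \EXPTIME-hardness.\qed
\end{proof}

\begin{corollary}
Let $\DD$ be as in Theorem~\ref{thm:main} and $m\geq2$. Then refinement in the
unrestricted language $\proglang$ is decidable iff $\DD$ is bounded, and is
$\Pi^0_1$-complete otherwise. For $m=1$ it is always decidable.
\end{corollary}
\begin{proof}
Let $\cO$ and $\cH$ contain all groups. Two distinct singletons are incomparable
and not inert, so for $m\geq2$ this pattern is not layered. For $m=1$ it is
rooted.\qed
\end{proof}

\begin{remark}
The $\Pi^0_1$ and \EXPTIME{} lower bounds do not depend on fixing the
precondition. Let $P,Q$ be a pair of equivalent programs built in
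Proposition~\ref{prop:reachhard} or~\ref{prop:encode}, and let $W$ be any initial
model, possibly with auxiliary variables. The states of $F(P,W)$ are the pairs
$(w,t)$ with $w\in W$ and $(w|_\pvar,t)\in W_P$, and likewise for $Q$. If
$(w|_\pvar,t)\sim_n(w|_\pvar,t')$, then $(w,t)\sim_n(w,t')$: copy the first
component of each move, and answer in the second as before. So, from each state of
each model, $P$ and $Q$ establish the same postconditions. The same lower bounds
therefore hold for equality of the two predicate transformers.
\end{remark}

\section{Case Studies}
\label{sec:cases}

\subsection{Case Study 1: The Pattern of the Dining Cryptographers}

\paragraph{\bf Problem Description.}
In the encoding of Chaum's protocol~\cite{Chaum88} in~\cite{BBMR22}, each of
$n\geq3$ agents has a private variable, neighbours share a coin, and only a public
variable is assigned to. So $\cO$ consists of $Ag$, the singletons and the pairs
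of neighbours, and $\cH=\{Ag\}$. We want to compare arbitrary broadcast protocols
with this pattern.

\paragraph{\bf Results.}
The pattern is layered. It is not rooted, since each agent has a group of her own.
Comparing two protocols is thus \PSPACE-complete over the Booleans and undecidable
over linear integer arithmetic.

Now add an eavesdropper, who belongs to the public group only. She is a root, and
$|\cHo|=1$. Over either domain, refinement then reduces to the single query
$W_Q\models\sigma_1^P$, which has no nested knowledge.

If protocols may also declare fresh shared coins, then $\cH$ contains two
incomparable non-inert pairs. The problem becomes \EXPTIME-complete over the
Booleans and undecidable over the integers, with or without the eavesdropper.

\subsection{Case Study 2: The Pattern of Cheryl's Birthday}

\paragraph{\bf Problem Description.}
Here two agents hold private values and only make announcements, so
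$\cO=\{\{a\},\{b\}\}$ and $\cH=\varnothing$. As a small instance over
$(\mathbb{N},0,1,+)$, let $\phi$ say that $x_{\{a\}}$ and $y_{\{b\}}$ are
consecutive numbers. For $N\geq1$, let $P_N=(x\neq0)?\sqcup(x\neq N)?$.

\paragraph{\bf Results.}
Classically, $P_N$ behaves as $\Skip$. Here, $P_N\sqsubseteq_\phi\Skip$ holds iff
$N$ is odd. Indeed, moves preserve the parity of $x$. For odd $N$, all states with
$x$ odd pass the first test, and all states with $x$ even pass the second. So each
state is bisimilar to one of its copies. For even $N$, the postcondition
\[
\neg\big(x=0\wedge(\hK_b\hK_a)^{N/2}\,(x=N)\big)
\]
holds after $P_N$, but fails after $\Skip$ at the state $(0,1)$.

For this pattern, the construction of Proposition~\ref{prop:reachhard} declares no
variable, and we can take its test $\theta$ as the precondition. So, over linear
integer arithmetic, $\beta_1?\sqcup\beta_2?\sqsubseteq_\theta\Skip$ is undecidable
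for quantifier-free $\theta,\beta_1,\beta_2$.

\section{Related Work}

\paragraph{\bf Verification of Epistemic Properties of Programs.}
The closest work is~\cite{BBMR22}, which extends~\cite{GRB17}. We take from it the
languages, the semantics and the translation $\tau$. Both papers check one formula
at a time, whereas refinement quantifies over all postconditions.

\textit{Decidability.} Proposition~\ref{prop:rooted} extends the reach of their
method to refinement for rooted patterns. Over integer or real arithmetic,
Theorem~\ref{thm:main} rules out a computable first-order translation of
refinement for any other pattern.

\textit{Complexity.} Checking a single formula on symbolic Boolean models is
already \PSPACE-hard~\cite{BGGW25}. Over finite domains, refinement stays in
\PSPACE{} exactly for the layered patterns, unless $\PSPACE=\EXPTIME$.

\paragraph{\bf Refinement That Preserves Ignorance.}
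Morgan~\cite{Morgan06} gave a refinement calculus for programs with visible and
hidden variables, and Rajaona~\cite{Rajaona16} treats several agents, nested
knowledge and knowledge tests. Related notions for transition systems appear
in~\cite{ACZ06,BDGN21}. These works provide laws and proof techniques for
preserving secrecy. Our relation preserves all postconditions, so it preserves
knowledge as well as ignorance, and our bounds do not automatically transfer to
their preorders.

\paragraph{\bf Dynamic Epistemic Logics.}
Equivalence of finite, explicitly given action models over propositional atoms is
studied through action emulation~\cite{ERS12,Li22}. That question ranges over all
initial models, while our upper bounds concern a given precondition. On the other
hand, a program of $\proglang$ describes exponentially or infinitely many events,
and this is what our lower bounds exploit.

\paragraph{\bf Equivalence Checking.}
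Undecidability of bisimilarity is known for many infinite-state systems~\cite{KJ06},
and so is \EXPTIME-hardness for succinct finite ones~\cite{LS00}. Representing a
truth value by a pair of states is the technique of~\cite{BGS92} and of Defender's
forcing~\cite{JS08}. Twin vertices and one-way gadgets in undirected graphs appear
in~\cite{CFI92,Grohe99}. Our gadget is in this tradition. It has to handle
infinite rule bodies, be definable without quantifiers, and remain correct
whatever the other agents observe.

\paragraph{\bf Other Works.}
That unbounded inductions support arithmetic is due to McColm~\cite{McColm90}; see
also~\cite{BK17}. Lemma~\ref{lem:stages} is a version of this fact. Our
contribution there is that one refinement between loop-free programs captures an
arbitrary induction. In distributed synthesis, decidability is characterised by
the absence of information forks~\cite{FS05}. Our criterion is of a similar kind,
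but it allows agents with incomparable information, provided that the relevant
groups have roots.

\section{Conclusions}

We asked whether refinement between loop-free knowledge-based programs can be
decided when each of their postconditions can. For the unrestricted language with
two or more agents, this is so exactly over bounded domains. Over domains that
count, it is so exactly for rooted patterns, where one verification query
suffices. Over finite domains, the layered patterns are \PSPACE-complete and the
others are \EXPTIME-complete.

We have not settled the layered, non-rooted patterns over unbounded domains that
do not count. Other directions are upper bounds for refinement from all initial
models at once, and a similar classification for the ignorance-preserving
preorders of~\cite{Morgan06,Rajaona16}.

\end{document}
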